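\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The smoothed complexity of block coordinate descent for Bayes $A$-optimal designs and the Group Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the smoothed complexity of randomized block coordinate descent for the lasso, the group lasso, and the squared group lasso that encodes Bayes $A$-optimal design. Let $m$ arbitrary regressors be perturbed by Gaussian noise of relative size $\sigma$. The method reaches relative accuracy $\eps$ after $O(\kappa\sigma^{-1}\sqrt{\log m}\,\log(1/\eps))$ passes in expectation, where $\kappa$ is a signal-to-noise or signal-to-penalty ratio. It finds the exact support in a similar number of passes. Nothing is assumed about the correlations between regressors, and the rate is optimal up to a constant, jointly in $\kappa$, $\sigma$ and $m$. For cyclic and randomly permuted sweeps, we show that with high probability both the support of every iterate and the number of sweeps are polylogarithmic in $m$.
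\end{abstract}

\section{Introduction}

We study the computation of a Bayes $A_K$-optimal design~\cite{Cha84}, that is, of a solution to
\begin{equation}\label{eq:design}
\underset{w\ge0,\ \sum_iw_i=1}{\operatorname{minimize}}\quad \operatorname{trace}\,K^T\Big(\Sigma^{-1}+\frac{N}{\nu^2}\sum_{i=1}^m w_if_if_i^T\Big)^{-1}K .
\end{equation}
Here $f_1,\dots,f_m\in\R^n$ are the candidate regressors, $\Sigma$ is the prior covariance, $N$ is the number of trials, $\nu^2$ is the variance of one trial, and $K\in\R^{n\times r}$ selects the quantities of interest.

Sagnol and Pauwels~\cite{SP19} rewrote~\eqref{eq:design} as a group lasso~\cite{YL06} with a squared penalty, and proposed to solve it by block coordinate descent. They proved that the objective converges, without a rate. In their experiments the convergence was often linear and the iterates quickly became sparse, and they pointed to finite identification of the support as a route to very large problems. Coordinate descent is also the standard solver for the lasso~\cite{FHT10}, where the same behaviour is familiar.

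\medskip
Existing theory explains this behaviour only in part. For arbitrary data, the explicit bounds are of order $1/\eps$~\cite{RT14,LX15}. Linear convergence follows from error bounds~\cite{LT92,ZS17,BNPS17}, and Harman~\cite{Har27} recently obtained it for a vertex-exchange method for optimal design. Finite identification is known under a nondegeneracy condition~\cite{NSH19,KBGSV20}, and screening rules for~\eqref{eq:design} are given in~\cite{SPr23}. However, linear rates and identification times involve constants that depend on the instance and can be arbitrarily bad. Explicit linear rates are available under restricted eigenvalue conditions~\cite{ANW12}, but these exclude nearly collinear regressors, which every fine design grid contains.

Smoothed analysis~\cite{ST04} addresses such situations: an adversary chooses the data, which are then slightly perturbed. It has given polynomial bounds for the length of the lasso path~\cite{LS18} and for gradient methods in matrix games~\cite{AS24}, and these are the closest results to ours. Perturbation does not repair condition numbers defined by a worst case over submatrices. Indeed, Rademacher and Shu~\cite{RS20} showed that a wide Gaussian matrix has square submatrices with exponentially small singular values.

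\paragraph{Contribution and Organization.}
Our main result (Theorem~\ref{thm:random}) is that, after a Gaussian perturbation of relative size $\sigma$, randomized block coordinate descent reaches relative accuracy $\eps$ in an expected number
\begin{equation}\label{eq:main}
O\Big(\frac{\kappa\sqrt{\log m}}{\sigma}\,\log\frac1\eps\Big)
\end{equation}
of passes of $m$ block updates. For Problem~\eqref{eq:design}, $\kappa$ is the signal-to-noise ratio $1+N\max_if_i^T\Sigma f_i/\nu^2$, taken in quadratic mean. The result also covers the lasso and the group lasso, with any smooth nonnegative convex loss. The factor in front of $\log(1/\eps)$ cannot be improved (Theorem~\ref{thm:lower}). We also bound the time needed to find the exact support (Theorem~\ref{thm:ident}). For the cyclic and permuted sweeps used in~\cite{SP19}, we bound the support of all iterates and the number of sweeps, with polylogarithmic dependence on $m$ (Theorem~\ref{thm:cyclic}). To our knowledge, no polynomial smoothed bound on the linear rate or on the identification time of coordinate descent was known, even for the lasso.

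The main tool is a quantitative form of quadratic growth (Theorem~\ref{thm:growth}). Qualitatively, such growth is known to be generic under linear perturbations~\cite{DL11}. The principle that noise limits the average curvature of a value function is used in online learning~\cite{ALST14}. We implement it with an exchangeable pair~\cite{Ste86} that rescales the regressors.

Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:convex} proves the growth theorem. The algorithms are analysed in Section~\ref{sec:algos}, and Section~\ref{sec:lower} contains the lower bound.

\section{Problem Reformulation}\label{sec:model}

\subsection{A common form for the design problem and the group lasso}

Let $A\in\R^{m\times n}$ have rows $a_i^T$, let $X\in\R^{r\times m}$ have columns (or blocks) $x_i$, and put $\Omega(X)=\sum_i\|x_i\|$. Unmarked norms are Euclidean or Frobenius. We consider
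\begin{equation}\label{eq:F}
V(A):=\min_X\ F(X),\qquad F(X):=\ell(XA)+\psi(\Omega(X)).
\end{equation}
The loss $\ell\colon\R^{r\times n}\to[0,\infty)$ is convex, its gradient is $1$-Lipschitz, and $\nabla\ell(0)\ne0$. We treat two penalties together, writing $\beta=\psi''$:
\begin{itemize}
\item the \emph{linear case} $\psi(t)=\lambda t$ with $\lambda>0$, where $\beta=0$;
\item the \emph{squared case} $\psi(t)=t^2/2$, where $\beta=1$.
\end{itemize}
The linear case contains the lasso ($r=1$), the multi-task group lasso, and their logistic versions.

The squared case contains Problem~\eqref{eq:design}. Take $a_i=\sqrt N\,\Sigma^{1/2}f_i/\nu$ and $\ell(Z)=\frac12\|Z-K^T\Sigma^{1/2}\|^2$. By~\cite[Section 2.2]{SP19}, the optimal value of~\eqref{eq:design} is $2V(A)$, and for $X\ne0$ the design $w_i=\|x_i\|/\Omega(X)$ has criterion value at most $2F(X)$. Its efficiency is therefore at least $V(A)/F(X)$.

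\subsection{The smoothed model}

Let $m\ge2$, and let $\bar a_1,\dots,\bar a_m\in\R^n$ be arbitrary vectors of norm at most $\alpha$. From now on,
\begin{equation}\label{eq:model}
a_i=\bar a_i+\sigma\alpha\,g_i,\qquad g_i\sim\mathcal N(0,I_n)\text{ independent},\qquad 0<\sigma\le(n+\log m)^{-1/2}.
\end{equation}
Larger noise is covered by increasing $\alpha$. In particular, the model includes the Gaussian instances of~\cite{SP19}. The loss is not perturbed. We set
\[
\Gamma:=\frac{\sqrt{\log m}}{\sigma}\ \ge\ \max\{1,\log m\},\qquad L_i:=\beta+\|a_i\|^2,\qquad L:=\max_iL_i,
\]
and we measure the strength of the signal by
\[
\kappa(A):=\begin{cases}1+LV(A)/\lambda^2&\text{(linear case)},\\ L&\text{(squared case)},\end{cases}
\qquad\kappa:=\big(\E\,\kappa(A)^2\big)^{1/2}.
\]
The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. We have $\kappa\le C\bar\kappa$, where $\bar\kappa:=1+\alpha^2\ell(0)/\lambda^2$ in the linear case and $\bar\kappa:=1+\alpha^2$ in the squared case. Thus $\kappa$ is bounded regardless of the angles between the regressors.

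\section{Convex analysis of the perturbed problem}\label{sec:convex}

Fix a minimizer $X^*$ of~\eqref{eq:F}. We use the following notation:
\begin{itemize}
\item $R=\Omega(X^*)$, $\mu=\psi'(R)$ and $U=-\nabla\ell(X^*A)$;
\item $G(X)=F(X)-V(A)$ and $D(X)=\|X-X^*\|$;
\item $t=(\|x_i\|)_{i\le m}$ and $t^*=(\|x_i^*\|)_{i\le m}$.
\end{itemize}
The optimality conditions are $Ua_i\in\mu\,\partial\|x_i^*\|$ for all $i$. Almost surely $\nabla\ell(0)a_i\neq0$ for all $i$. We assume this throughout, and it implies $\mu>0$.

\begin{lemma}[Optimality gap]\label{lem:gap}
We have $G(0)\le LR^2/2$, and for every $X$,
\begin{align}
G(X)&\ge\tfrac12\|\nabla\ell(XA)+U\|^2+\tfrac\beta2(\Omega(X)-R)^2+\sum_i\big(\mu\|x_i\|-\ip{Ua_i}{x_i}\big),\label{eq:gap}\\
D(X)&\le\|t-t^*\|+\sqrt{2R\,G(X)/\mu}.\label{eq:angle}
\end{align}
All terms in~\eqref{eq:gap} are nonnegative. In particular, $U$ and $\mu$ do not depend on the choice of $X^*$.
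\end{lemma}

\begin{proof}
Since $\ip{U}{X^*A}=\mu R$, inequality~\eqref{eq:gap} becomes an equality when its first term is replaced by $\ell(XA)-\ell(X^*A)+\ip{U}{(X-X^*)A}$. This quantity lies between $\frac12\|\nabla\ell(XA)+U\|^2$ and $\frac12\|(X-X^*)A\|^2$, which gives~\eqref{eq:gap} and the bound on $G(0)$. Next, $x_i^*=t_i^*Ua_i/\mu$, so
\[
\|x_i-x_i^*\|^2=(t_i-t_i^*)^2+\frac{2t_i^*}{\mu}\big(\mu\|x_i\|-\ip{Ua_i}{x_i}\big).
\]
Summing over $i$ and using $t_i^*\le R$ gives~\eqref{eq:angle}.
\end{proof}

For $\delta\in\R^m$, let $A^\delta$ have rows $e^{-\delta_i}a_i^T$. Using the blocks $e^{\delta_i}x_i$ in the problem with data $A^\delta$ leaves the loss unchanged. Hence, for every $X$,
\begin{equation}\label{eq:rescale}
V(A^\delta)\le\ell(XA)+\psi\Big(\sum_ie^{\delta_i}\|x_i\|\Big).
\end{equation}
We need a unit for the gap that varies slowly under these rescalings.

\begin{lemma}[A stable scale]\label{lem:Q}
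There is a function $Q=Q(A)>0$ such that, for every $X$,
\begin{equation}\label{eq:Q}
\mu R\le Q\le4V(A),\qquad LQ\le2\kappa(A)\mu^2,\qquad \mu\Omega(X)+\beta\Omega(X)^2\le C\,(Q+G(X)).
\end{equation}
Moreover, there is an absolute $\rho_0\in(0,1]$ such that, if $\|\delta\|_\infty\le\rho\le\rho_0$, then
\begin{equation}\label{eq:stable}
|V(A^\delta)-V(A)|+|Q(A^\delta)-Q(A)|\le C\rho\,Q(A),\qquad|\kappa(A^\delta)-\kappa(A)|\le C\rho\,\kappa(A).
\end{equation}
\end{lemma}

\begin{proof}
The rescaling changes $L$ by a factor of at most $e^{2\rho}$. In the linear case take $Q=V$. Then~\eqref{eq:Q} follows from $\lambda\Omega\le F$. By~\eqref{eq:rescale}, $V$ changes by a factor of at most $e^\rho$, which gives~\eqref{eq:stable}.

In the squared case, let $\tilde V(A)$ be the minimum of $\ell(XA)+\Omega(X)^2/4$, attained at $\tilde X$, and take $Q=4(V-\tilde V)$. Convexity and the optimality conditions give $\ell(XA)\ge\ell(X^*A)-R(\Omega(X)-R)$ for all $X$. Therefore
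\[
\ell(X^*A)+\big(\Omega(\tilde X)/2-R\big)^2\le\tilde V\le\ell(X^*A)+R^2/4 .
\]
It follows that $R^2\le Q\le2R^2$ and $\Omega(\tilde X)\le3R$. Since $\mu=R$, $R^2\le2V$ and $\Omega(X)\le R+\sqrt{2G(X)}$, we obtain~\eqref{eq:Q}. Now apply~\eqref{eq:rescale} and its analogue for $\tilde V$ at the minimizers, and then exchange the roles of $A$ and $A^\delta$. This shows that $V$, $\tilde V$ and $Q$ change by at most $C\rho\max\{Q(A),Q(A^\delta)\}$. For small $\rho_0$ the maximum is thus at most $2Q(A)$, and~\eqref{eq:stable} follows.
\end{proof}

The law of $A$ is almost invariant under small rescalings. Let $p_i$ be the density of $a_i$.

\begin{lemma}[Dilations]\label{lem:dilate}
There are functions $\Lambda_i=\Lambda_i(a_i)\ge1$ such that
\begin{equation}\label{eq:dilate}
e^{n\tau}p_i(e^\tau a_i)\ge(1-|\tau|\Lambda_i)\,p_i(a_i)\qquad\text{for }|\tau|\le1 .
\end{equation}
The variable $\Lambda=\max_i\Lambda_i$ satisfies $\E\Lambda^2\le C\Gamma^2$. For an absolute constant $C_0$, the event $\mathcal E=\{\Lambda\le C_0\Gamma,\ \max_i\|a_i\|\le C_0\alpha\}$ has probability at least $1-1/(10m)$.
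\end{lemma}

\begin{proof}
Put $z_i=\bar a_i/(\sigma\alpha)$, so that $\|z_i\|\le1/\sigma$. The logarithm of $p_i(a_i)/(e^{n\tau}p_i(e^\tau a_i))$ equals
\[
n\Big(\frac{e^{2\tau}-1}2-\tau\Big)+\frac{(e^\tau-1)^2}2\|z_i\|^2+e^\tau(e^\tau-1)\ip{z_i}{g_i}+\frac{e^{2\tau}-1}2\big(\|g_i\|^2-n\big).
\]
For $|\tau|\le\sigma$ this is at most $|\tau|\Lambda_i$, where
\[
\Lambda_i:=C\big(\sigma^{-1}+|\ip{z_i}{g_i}|+\big|\|g_i\|^2-n\big|\big).
\]
For $|\tau|>\sigma$ the right side of~\eqref{eq:dilate} is negative. Gaussian and chi-square tail bounds give $\P(\Lambda_i>C(\sqrt u/\sigma+u))\le e^{-u}$ and $\P(\|g_i\|>\sqrt n+\sqrt{2u})\le e^{-u}$ for $u\ge1$. A union bound yields the remaining claims.
\end{proof}

We can now prove the growth theorem. Suppose that a point far from $X^*$ is nearly optimal. After a random rescaling one may keep the better of the two points, so the optimal value drops on average. This cannot happen often, because the rescaling can be corrected to preserve the law of $A$.

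\begin{theorem}[Quadratic growth]\label{thm:growth}
There is an absolute $s_0>0$ with the following property. For each $s\in(0,s_0]$ there is a random variable $B_s=B_s(A)\ge0$ such that $\E[\kappa(A)B_s]\le C\kappa\Gamma$ and
\begin{equation}\label{eq:growth}
s\mu\,D(X)\le G(X)+s^2Q\,B_s\qquad\text{for all }X .
\end{equation}
In particular, $X^*$ is almost surely unique.
\end{theorem}

To read~\eqref{eq:growth}, replace $B_s$ by $\Gamma$ and optimize in $s$. Near $X^*$ this gives $G\ge\mu^2D^2/(4Q\Gamma)$.

\begin{proof}
Let $0<\rho\le\rho_0$. Given $A$, perform an independent Metropolis step on each row. Draw a uniform sign $\xi_i$, and set $\chi_i=1$ with probability
\[
\min\big\{1,\ e^{-n\rho\xi_i}p_i(e^{-\rho\xi_i}a_i)/p_i(a_i)\big\},
\]
and $\chi_i=0$ otherwise. Put $\delta_i=\rho\xi_i\chi_i$ and $A'=A^\delta$. The moves from $a$ to $e^\rho a$ and back both have measure $\frac12\min\{p_i(a),e^{n\rho}p_i(e^\rho a)\}\,da$. Hence $(A,A')$ and $(A',A)$ have the same law. By~\eqref{eq:dilate}, $\P(\chi_i=0\mid A)\le\min\{1,\rho\Lambda\}$.

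Fix $A$ and $X$, and abbreviate $\Omega=\Omega(X)$ and $G=G(X)$. The quantity $h=\sum_i(e^{\delta_i}-1)t_i$ satisfies
\[
|h|\le2\rho\Omega,\qquad h\le\rho\ip\xi t+\rho\sum_i(1-\chi_i)t_i+\rho^2\Omega .
\]
By~\eqref{eq:gap},
\[
\psi(\Omega+h)-\psi(\Omega)=\mu h+\beta(\Omega-R)h+\tfrac\beta2h^2\le\mu h+G+\beta h^2 .
\]
So~\eqref{eq:rescale} gives $V(A')-V(A)\le\rho\mu\ip\xi t+e(X)$, where
\[
e(X):=2G+\rho\mu\sum_i(1-\chi_i)t_i+\rho^2\mu\Omega+4\beta\rho^2\Omega^2\ge0 .
\]
The last inequality of~\eqref{eq:Q} yields $\E[e(X)\mid A]\le CG+C\rho^2\Lambda Q$.

We use this bound at both $X$ and $X^*$:
\[
V(A')-V(A)\le\rho\mu\min\{\ip\xi t,\ip\xi{t^*}\}+e(X)+e(X^*).
\]
By Khintchine's inequality, the minimum has expectation $-\frac12\E|\ip\xi{t-t^*}|\le-\frac14\|t-t^*\|$. Also,~\eqref{eq:angle} and $\mu R\le Q$ give $\rho\mu D(X)\le\rho\mu\|t-t^*\|+G+\rho^2Q$. Thus, for an absolute constant $C_1$ and all $X$,
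\[
\rho\mu D(X)\le4\big(V(A)-\E[V(A')\mid A]\big)+C_1G(X)+C_1\rho^2\Lambda Q .
\]
This is~\eqref{eq:growth} with $s=\rho/C_1$, $s_0=\rho_0/C_1$ and
\[
B_s:=C_1^2\Lambda+4C_1\,\frac{V(A)-\E[V(A')\mid A]}{\rho^2Q}.
\]
Taking $X=X^*$ shows that $B_s\ge0$.

It remains to bound the expectation. By Cauchy--Schwarz, $\E[\kappa(A)\Lambda]\le C\kappa\Gamma$. Let $\omega(A)=\kappa(A)/Q(A)$. By~\eqref{eq:stable}, $\omega(A)|V(A)-V(A')|\le C\rho\kappa(A)$, which is integrable, and $|\omega(A')-\omega(A)|\le C\rho\,\omega(A)$. Exchangeability then gives
\[
\E\big[\omega(A)(V(A)-V(A'))\big]=\tfrac12\E\big[(\omega(A)-\omega(A'))(V(A)-V(A'))\big]\le C\rho^2\kappa .
\]
Hence $\E[\kappa(A)B_s]\le C\kappa\Gamma$. Finally, the set of minimizers has diameter at most $sB_sQ/\mu$, and $\E[sB_s]\to0$ as $s\to0$.
\end{proof}

We shall apply the theorem through the \emph{slope} $\pi(X):=G(X)/(\mu D(X))$. Inequality~\eqref{eq:growth} shows that
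\begin{equation}\label{eq:slope}
\pi(X)\le s/2\quad\Longrightarrow\quad G(X)\le s^2QB_s .
\end{equation}
Let $0<\eps\le1/2$ and $G(X)>\eps Q$. Then $\pi(X)\ge c\eps$, since $\mu D(X)\le C(Q+G(X))$ by~\eqref{eq:Q}. So either $\pi(X)>s_0/2$, or $X$ has \emph{level} $s$, meaning $s/4<\pi(X)\le s/2$, for some $s$ in
\[
\mathcal S_\eps:=\{s_02^{-j}:\ j=0,1,\dots\}\cap[c\eps,\infty).
\]
This set is deterministic and has at most $C\log(1/\eps)$ elements. Therefore
\begin{equation}\label{eq:Theta}
\Theta_\eps:=\kappa(A)\Big(\log\frac1\eps+\sum_{s\in\mathcal S_\eps}B_s\Big)\quad\text{satisfies}\quad\E\,\Theta_\eps\le C\kappa\Gamma\log\frac1\eps .
\end{equation}

\section{Algorithms}\label{sec:algos}

All the methods below start at $X=0$. An \emph{update} of block $i$ replaces $x_i$ by the minimizer $x_i^+$ of
\[
h_i(z):=\ip{\nabla\ell(XA)a_i}{z-x_i}+\tfrac12\|a_i\|^2\|z-x_i\|^2+\psi\Big(\|z\|+\sum_{j\ne i}\|x_j\|\Big)-\psi(\Omega(X)).
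\]
The function $h_i$ is $L_i$-strongly convex, vanishes at $x_i$, and bounds from above the change in $F$. Hence $F$ never increases. For the quadratic loss the bound is exact, and the update is the block minimization of~\cite{SP19}, or the usual coordinate step for the lasso.

We stop when $G(X)\le\eps Q$. By~\eqref{eq:Q} this implies $F(X)\le(1+4\eps)V(A)$.

\subsection{Blocks drawn at random}

\begin{theorem}\label{thm:random}
Draw the blocks independently and uniformly, and let $T_\eps$ be the number of updates until $G(X)\le\eps Q$. For all centres $\bar a_i$ in~\eqref{eq:model} and all $0<\eps\le1/2$,
\[
\E\,T_\eps\le C\,m\,\frac{\kappa\sqrt{\log m}}{\sigma}\,\log\frac1\eps .
\]
\end{theorem}

\begin{proof}
We condition on $A$. We first check that two estimates known for separable penalties~\cite{RT14,LX15} also hold for the squared one. Given $Z$, put $d_i=\|z_i\|-\|x_i\|$. The penalty terms of $h_i(z_i)$ equal $\psi'(\Omega(X))d_i+\beta d_i^2/2$, and $|d_i|\le\|z_i-x_i\|$. By convexity of $\ell$ and $\psi$,
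\begin{equation}\label{eq:sum}
\sum_ih_i(z_i)\le F(Z)-F(X)+\tfrac12\sum_iL_i\|z_i-x_i\|^2 .
\end{equation}

Strong convexity gives $h_i(x_i^+)+\frac12L_i\|x_i^+-x_i^*\|^2\le h_i(x_i^*)$. With $Z=X^*$ in~\eqref{eq:sum}, this shows that the potential $G(X)+\frac12\sum_iL_i\|x_i-x_i^*\|^2$ decreases in expectation by at least $G(X)/m$ per update. Its initial value is at most $LR^2\le2\kappa(A)Q$. So the expected number of updates made while $G>Q$ is at most $2m\kappa(A)$.

Next, take $Z=X+\theta(X^*-X)$ in~\eqref{eq:sum} and optimize over $\theta\in[0,1]$. The expected decrease of $F$ is at least
\begin{equation}\label{eq:decrease}
\frac1{2m}\min\Big\{G,\frac{G^2}{LD^2}\Big\}\ \ge\ \frac1{2m}\min\Big\{G,\frac{\pi^2Q}{2\kappa(A)}\Big\}.
\end{equation}
Consider a class of updates, defined by their starting points. If each starts with gap at most $g$ and has expected decrease at least $d$, then the class has expected size at most $g/d$, because $F$ is monotone. We sort the updates that start with $\eps Q<G\le Q$ as follows.
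\begin{itemize}
\item If $G\le\pi^2Q/(2\kappa(A))$, we group them by the dyadic range of $G$. Each of the $O(\log(1/\eps))$ ranges contributes at most $4m$ updates.
\item Among the others, those with $\pi>s_0/2$ have $g=Q$ and $d=cQ/(m\kappa(A))$. They contribute at most $Cm\kappa(A)$.
\item The remaining ones have a level $s\in\mathcal S_\eps$. By~\eqref{eq:slope} and~\eqref{eq:decrease}, we may take $g=s^2QB_s$ and $d=s^2Q/(64m\kappa(A))$. Level $s$ contributes at most $64m\kappa(A)B_s$.
\end{itemize}
Altogether $\E[T_\eps\mid A]\le Cm\Theta_\eps$, and~\eqref{eq:Theta} concludes the proof.
\end{proof}

\subsection{Identification of the support}

Let $S^*=\{i:x_i^*\ne0\}$. For Problem~\eqref{eq:design}, this is the support of the optimal design. The next lemma is a leave-one-out argument of a kind that is common in smoothed analysis~\cite{BV06}.

\begin{lemma}[Margin]\label{lem:margin}
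Let $0<\gamma\le1/2$. With probability at least $1-Cm\Gamma\gamma$, every $X$ with $G(X)<\gamma^2Q/(64\kappa(A))$ has two properties: $x_i\neq0$ for all $i\in S^*$, and an update of any block $i\notin S^*$ returns $0$.
\end{lemma}

\begin{proof}
Let $X^{-i}$ minimize $F$ subject to $x_i=0$. The associated $U^{-i}$ and $\mu^{-i}>0$ do not depend on $a_i$. Put $\zeta_i=\|U^{-i}a_i\|/\mu^{-i}$. Integrating~\eqref{eq:dilate} with $\tau=2\gamma$ over $\{\zeta_i\ge e^{-\gamma}\}$ gives
\[
\P(e^{-\gamma}\le\zeta_i<e^\gamma)\le2\gamma\,\E\Lambda_i\le C\Gamma\gamma .
\]
Assume that no $\zeta_i$ lies in this interval. By~\eqref{eq:Q}, the gap $G=G(X)$ is smaller than $\gamma^2\mu^2/(32L)$. There are two cases.
\begin{itemize}
\item Suppose $\zeta_i\ge e^\gamma$. Updating block $i$ at $X^{-i}$ lowers $F$ by at least $(\gamma\mu^{-i})^2/(2L)$. If $\mu^{-i}\ge\mu/2$, this gives $G(X^{-i})\ge\gamma^2\mu^2/(8L)$. Otherwise $\beta=1$, so $L\ge1$, and~\eqref{eq:gap} gives $G(X^{-i})\ge\mu^2/8$. Either way $G(X^{-i})>G$. Hence $i\in S^*$ and $x_i\ne0$.
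\item Suppose $\zeta_i<e^{-\gamma}$. Then $X^{-i}$ satisfies all the optimality conditions. Hence $i\notin S^*$ and $\|Ua_i\|\le\mu-\theta$, where $\theta=\gamma\mu/2$. The update returns $0$ when
\[
\big\|\nabla\ell(XA)a_i-\|a_i\|^2x_i\big\|\le\psi'(\Omega(X)-\|x_i\|).
\]
By~\eqref{eq:gap}, $\|x_i\|\le G/\theta$. Moreover, the left side is at most $\mu-\theta+\|a_i\|\sqrt{2G}+\|a_i\|^2G/\theta$, and the right side is at least $\mu-\beta\sqrt{2G}-\beta G/\theta$. It suffices that $2\sqrt{LG}+LG/\theta\le\theta$, which holds since $LG<\theta^2/8$.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{thm:ident}
Draw the blocks independently and uniformly, and let $0<\eta\le1/2$. With probability at least $1-\eta$, all iterates after the first
\[
C\,m\,\frac{\kappa\Gamma}{\eta}\,\log\frac{m\kappa\Gamma}{\eta}
\]
updates have support exactly $S^*$.
\end{theorem}

\begin{proof}
Take $\gamma=c\eta/(m\Gamma)$ and $\eps_0=c\gamma^2\eta/\kappa$. Each of the following fails with probability at most $\eta/10$:
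\begin{itemize}
\item the conclusion of Lemma~\ref{lem:margin} holds;
\item $\kappa(A)\le10\kappa/\eta$;
\item $T_{\eps_0}\le10\,\E T_{\eps_0}/\eta$;
\item every block is drawn during the $\lceil m\log(10m/\eta)\rceil$ updates that follow $T_{\eps_0}$.
\end{itemize}
When all four hold, the lemma applies to every iterate from time $T_{\eps_0}$ on. Theorem~\ref{thm:random} then gives the bound.
\end{proof}

\subsection{Cyclic order and random permutations}

A \emph{sweep} updates every block once. Let $T_\eps^{\rm sw}$ be the number of sweeps until $G(X)\le\eps Q$. To describe a sweep from $X$ to $X^+$, number the blocks in the order of their visit. Let $X^{(i)}$ be the point after $i$ updates, and put
\[
\Delta_i=x_i^+-x_i,\qquad N_i=\nabla\ell(X^{(i-1)}A)+\Delta_ia_i^T,\qquad\mu_i=\psi'(\Omega(X^{(i)})).
\]
The optimality condition of the $i$th update is
\begin{equation}\label{eq:block}
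N_ia_i+\mu_iv_i=0\qquad\text{for some }v_i\in\partial\|x_i^+\| .
\end{equation}
We first combine the usual analysis of a sweep~\cite{BT13} with Theorem~\ref{thm:growth}.

\begin{proposition}\label{prop:sweep}
Let the sweeps be made in arbitrary orders. If $X^*$ and the endpoints of all sweeps have at most $k\ge1$ nonzero blocks, then $T_\eps^{\rm sw}\le Ck^2(\kappa(A)^2+\Theta_\eps)$ for $0<\eps\le1/2$. In particular, we always have
\[
\E\,T_\eps^{\rm sw}\le Cm^2\kappa\big(\kappa+\Gamma\log(1/\eps)\big).
\]
\end{proposition}

\begin{proof}
By strong convexity, a sweep lowers $F$ by an amount $d\ge\frac12\sum_jL_j\|\Delta_j\|^2$. At most $2k$ of the $\Delta_j$ are nonzero. The vectors $u_i=\nabla\ell(X^+A)a_i+\psi'(\Omega(X^+))v_i$ form a subgradient of $F$ at $X^+$. Subtracting~\eqref{eq:block} gives
\[
\|u_i\|\le2\sum_j\big(\|a_i\|\|a_j\|+\beta\big)\|\Delta_j\|\le2\sqrt L\sum_j\sqrt{L_j}\,\|\Delta_j\|\le4\sqrt{Lkd}.
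\]
Therefore $G(X^+)\le\sum_i\ip{u_i}{x_i^+-x_i^*}\le4\sqrt{Lkd}\,\sqrt{2k}\,D(X^+)$, and so
\[
d\ge\frac{\pi(X^+)^2\,Q}{64k^2\kappa(A)} .
\]
Since $G(0)\le\kappa(A)Q$, at most $Ck^2\kappa(A)^2$ sweeps end with $\pi>s_0/2$. Among the sweeps that end at level $s$, all but the first start with gap at most $s^2QB_s$, by~\eqref{eq:slope}. There are thus at most $1+Ck^2\kappa(A)B_s$ of them. Summing over $s\in\mathcal S_\eps$ proves the first claim, and $k=m$ gives the second.
\end{proof}

For general quadratic problems, a gap of order $m^2$ between cyclic and random orders does occur~\cite{SY21}. Here the perturbation lets us replace $m$ by a much smaller $k$ when $m$ is large. By~\eqref{eq:block}, the matrices $W_i=N_i/\mu_i$ satisfy $\|W_ia_i\|\le1$, with equality whenever $x_i^+\ne0$. We show that a slowly varying sequence cannot make many of these constraints tight without violating one.

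Call $W_1,\dots,W_m\in\R^{r\times n}$ a \emph{$P$-path} if $\max_i\|W_i\|_{\rm op}$ and $\sum_i\|W_{i+1}-W_i\|_{\rm op}$ are both at most $P/\alpha$.

\begin{lemma}[Few tight constraints]\label{lem:tight}
Fix an order of the blocks, and let $P,u\ge1$. On the event $\mathcal E$, except for a set of probability at most $e^{-u}$, the following holds. For every $P$-path with $\|W_ia_i\|\le1$ for all $i$, equality occurs for at most $C\big(u+rnP\Gamma\log(mP\Gamma)\big)$ indices.
\end{lemma}

\begin{proof}
Let $\tau=1/(6C_0\Gamma)$, where we may assume $C_0\ge1$. First fix a deterministic sequence $(\tilde W_i)$. Call $i$ \emph{near} if $\Lambda_i\le C_0\Gamma$ and $\big|\|\tilde W_ia_i\|-1\big|\le\tau$. Call it \emph{violated} if $\|\tilde W_ia_i\|>1+\tau$. Multiplying $a_i$ by $e^{3\tau}$ turns a near index into a violated one. So~\eqref{eq:dilate} gives $\P(i\text{ violated})\ge\frac12\P(i\text{ near})$.

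Let $Z_i$ equal $0$ if $i$ is violated, $3/2$ if it is near, and $1$ otherwise. The $Z_i$ are independent and $\E Z_i\le1$. Markov's inequality for their product gives
\begin{equation}\label{eq:product}
\P(\text{no index is violated and at least $k$ are near})\le(2/3)^k .
\end{equation}

Now put $\tau'=\tau/(2C_0\alpha)$. The operator norm ball of radius $P/\alpha$ has a $\tau'$-net with at most $(CP\Gamma)^{rn}$ points. Any $P$-path can be cut greedily into at most $CP\Gamma$ runs, each staying within $\tau'$ of its first term. Replace each run by a net point within $\tau'$ of that term. The resulting sequence $(\tilde W_i)$ belongs to a deterministic family of size at most $[m(CP\Gamma)^{rn}]^{CP\Gamma}$.

On $\mathcal E$ we have $\|(W_i-\tilde W_i)a_i\|\le\tau$. Hence no index is violated, and every index with $\|W_ia_i\|=1$ is near. A union bound of~\eqref{eq:product} over the family finishes the proof.
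\end{proof}

\begin{theorem}\label{thm:cyclic}
Suppose that the orders of the sweeps are independent of the perturbation, as for a fixed cyclic order or for random permutations. Let $0<\eps,\eta\le1/2$. With probability at least $1-\eta$, the endpoint of every sweep has at most
\[
r\Big(\frac{\bar\kappa\sqrt{\log m}}{\sigma\eta}\Big)^{C}
\]
nonzero blocks, and
\[
T_\eps^{\rm sw}\le r^2\Big(\frac{\bar\kappa\sqrt{\log m}}{\sigma\eta}\Big)^{C}\log\frac1\eps .
\]
\end{theorem}

\begin{proof}
If $\eta<1/m$, the result follows from Proposition~\ref{prop:sweep} with $k=m$ and Markov's inequality. So let $\eta\ge1/m$. We condition on the orders and work on $\mathcal E$, which fails with probability at most $\eta/10$.

We claim that every sweep produces a $P$-path $W_i=N_i/\mu_i$ with $P=C\bar\kappa^3/(\eta\sigma)^4$. Put $b=\|\nabla\ell(0)\|_{\rm op}$. If $\Omega\le\bar\Omega$ at all iterates, then $\sum_i\|\Delta_i\|\le2\bar\Omega$, and hence
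\[
\max_i\|N_i\|_{\rm op}\le b+C\alpha\bar\Omega,\qquad\sum_i\|N_{i+1}-N_i\|_{\rm op}\le C\alpha\bar\Omega,\qquad\sum_i|\mu_{i+1}-\mu_i|\le2\beta\bar\Omega .
\]
\begin{itemize}
\item In the linear case, $\mu_i=\lambda$ and we may take $\bar\Omega=\ell(0)/\lambda$. Also $b^2\le2\ell(0)$, because $\ell$ is smooth and nonnegative. So even $P=C\bar\kappa$ works.
\item In the squared case, convexity gives
\[
F(X)\ge F(0)-C_0\alpha b\,\Omega(X)+\tfrac12\Omega(X)^2 .
\]
Thus we may take $\bar\Omega=2C_0\alpha b$. Let $j$ be the very first block updated. Projecting $a_j$ on a top right singular vector of $\nabla\ell(0)$ shows that $\|\nabla\ell(0)a_j\|\ge c\eta\sigma\alpha b$, except with probability $\eta/10$. The first update then lowers $F$ by at least $c(\eta\sigma\alpha b)^2/\bar\kappa$. By the same display, $\mu_i\ge c\eta^2\sigma^2\alpha b/\bar\kappa$ in every sweep. The claim follows from
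\[
\|W_{i+1}-W_i\|_{\rm op}\le\frac{\|N_{i+1}-N_i\|_{\rm op}}{\mu_{i+1}}+\frac{\|N_i\|_{\rm op}\,|\mu_{i+1}-\mu_i|}{\mu_i\mu_{i+1}} .
\]
\end{itemize}

Next, repeat the proof of Theorem~\ref{thm:ident}, with the expectation bound of Proposition~\ref{prop:sweep} in place of Theorem~\ref{thm:random}. Except with probability $3\eta/10$, the support equals $S^*$ from the end of sweep $J$ on, for a deterministic $J\le(m\bar\kappa\Gamma/\eta)^C$.

Apply Lemma~\ref{lem:tight} to the first $J$ orders, with $u=\log(10J/\eta)$. Except with probability $\eta/10$, these sweeps end with at most $k=C(u+rnP\Gamma\log(mP\Gamma))$ nonzero blocks. The same bound then holds for $X^*$ and for all later sweeps. Since $n\le\sigma^{-2}\le C\Gamma^2$ and $\log m\le\Gamma$, we have $k\le r(\bar\kappa\Gamma/\eta)^C$.

Finally, apply Proposition~\ref{prop:sweep} with this $k$. Bound $\kappa(A)^2+\Theta_\eps$ by Markov's inequality, with failure probability $\eta/10$. The failure probabilities add up to less than $\eta$.
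\end{proof}

\section{A matching lower bound}\label{sec:lower}

\subsection{Instances}

Let $n=2$, $r=1$, and let $m$ be even. Take $\ell(z)=\frac12\|z-y\|^2$ with $y=(2\alpha,0)$, and $\lambda=1$ in the linear case. This is a lasso problem in the linear case and a Bayes $c$-optimal design problem in the squared case. Half of the centres are $\alpha(\cos\varphi,\sin\varphi)$ and the other half are $\alpha(\cos\varphi,-\sin\varphi)$, where
\[
\varphi^2=\frac{C_2}{\alpha^2\Gamma}
\]
and $C_2$ is a large absolute constant. This angle is just large enough for the solution to need two regressors.

\subsection{Results}

\begin{theorem}\label{thm:lower}
Let $\alpha\ge C$ and $0<\sigma\le c\,\alpha^{-2}(\log m)^{-3/2}$. For both penalties, these instances satisfy $c\alpha^2\le\kappa\le C\alpha^2$ and
\[
\liminf_{\eps\to0}\frac{\E\,T_\eps}{\log(1/\eps)}\ge c\,m\,\frac{\kappa\sqrt{\log m}}\sigma,\qquad
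\liminf_{\eps\to0}\frac{\E\,T^{\rm sw}_\eps}{\log(1/\eps)}\ge c\,\frac{\kappa\sqrt{\log m}}\sigma .
\]
The second bound holds for any orders of the sweeps.
\end{theorem}

\begin{proof}
We fix $C_2$ and the lower bound on $\alpha$ first, and then the constant in the condition on $\sigma$. That condition makes $\alpha\varphi$, $\sigma\alpha$ and $\sigma\sqrt{\log m}/\varphi$ as small as we wish. It also gives $\sigma^2\log m\le1/\Gamma$.

\emph{A good event.} The maximum of $m/2$ independent standard normal variables has variance $O(1/\log m)$; see~\cite{Cha14}. So the following event has probability at least $1/2$: $\max_i\|g_i\|\le C\sqrt{\log m}$, and the maxima of $\ip{\bar a_i}{g_i}/\alpha$ over the two halves differ by at most $C/\sqrt{\log m}$. On this event, the length and the polar angle of $a_i$ are
\[
\|a_i\|=\alpha+\sigma\ip{\bar a_i}{g_i}+O(\alpha\sigma^2\log m),\qquad\theta_i=\pm\varphi+O(\sigma\sqrt{\log m}).
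\]
In particular, the longest vectors of the two halves differ in length by at most $C\alpha/\Gamma$.

For every $A$, the point with the single nonzero block $x_1=2$ gives $V\le2+C\alpha^2\varphi^2+C\sigma^2\alpha^2\|g_1\|^2$. Hence $\kappa\le C\alpha^2$. On the good event $V\le3$, so $\|U\|=\|y-X^*A\|\le\sqrt6$. As $\alpha$ is large, this forces $R\ge1/2$. Thus $1/2\le\mu\le3$ and $V\ge1/8$ there, which gives $\kappa\ge c\alpha^2$. We now work on the good event.

\emph{The support has two points.} The point $0$ is not optimal, since $\ip{a_i}y>1$. Suppose that $S^*=\{i\}$. Then $\ip U{a_i}=\mu$, and $U$ and $y$ have the same component orthogonal to $a_i$. For the longest vector $a_j$ of the other half, we get
\begin{align*}
\ip U{a_j}&=\mu\frac{\|a_j\|}{\|a_i\|}\cos(\theta_i-\theta_j)+2\alpha\|a_j\|\sin\theta_i\,\sin(\theta_i-\theta_j)\\
&\ge\mu-C\big(\Gamma^{-1}+\varphi^2\big)+\alpha^2\varphi^2 .
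\end{align*}
This exceeds $\mu$ when $C_2$ and $\alpha$ are large, contradicting optimality.

The regressors indexed by $S^*$ are linearly independent. Otherwise we could move $X^*$ along a dependence without increasing $\Omega$, contradicting uniqueness. Hence $S^*=\{p,q\}$. The two coefficients have the same sign, because $|\ip U{a_p-a_q}|\le C\alpha\varphi<2\mu$. This sign is positive, since $F(X^*)<F(0)$. Therefore $(x_p^*,x_q^*)$ solves the linear system with matrix $H_{ij}=\beta+\ip{a_i}{a_j}$ and right side $\ip{a_i}y-\psi'(0)$, where $i,j\in\{p,q\}$.

\emph{Almost surely, no iterate equals $X^*$.} Each update returns either $0$ or
\[
L_i^{-1}\Big(\Big\langle a_i,\,y-\sum_{j\ne i}x_ja_j\Big\rangle\mp\psi'\Big(\sum_{j\ne i}|x_j|\Big)\Big).
\]
Fix a finite sequence of blocks and the signs of the successive updates. The resulting iterate is a rational function of $A$ whose denominator is a product of the $L_i$. The linear system above defines another rational function, for $x_q^*$. At $a_p=(1,0)$ and $a_q=(1+\tau,\tau)$, it equals $1/\tau$ in the linear case and $2\alpha/(3\tau)$ in the squared case. It is thus unbounded as $\tau\to0$, while the first function stays bounded when the other rows are fixed and nonzero. The two functions differ, so they agree only on a null set. There are countably many sequences and sign patterns, and the claim follows.

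\emph{The rate.} Almost surely, the iterates converge to $X^*$ and eventually have support $S^*$. This follows from Theorem~\ref{thm:random} or Proposition~\ref{prop:sweep}, together with Lemma~\ref{lem:margin} as $\gamma\to0$. From then on, the method performs exact coordinate minimization of a quadratic in two variables with Hessian $H$. After block $p$ has been updated, nothing changes until block $q$ is updated, and conversely. Each such switch multiplies the positive gap by $H_{pq}^2/(L_pL_q)=1-\varpi$, where
\[
0<\varpi=\frac{\beta\|a_p-a_q\|^2+\det(a_p,a_q)^2}{L_pL_q}\le C\varphi^2\le\frac{C}{\kappa\Gamma}.
\]
Hence at least $c\kappa\Gamma\log(1/\eps)$ switches are needed for all small $\eps$. A sweep contains at most two switches. With random blocks, the waiting times between switches are independent with mean $m$. The law of large numbers and Fatou's lemma give both bounds.
\end{proof}

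Letting $\sigma\to0$ shows that some perturbation is necessary: for arbitrary data, there is no linear rate that depends only on $m$, $n$, $r$ and $\kappa(A)$.

\section{Conclusion}

The three features of block coordinate descent discussed in~\cite{SP19}, namely linear convergence, sparse iterates and finite identification, hold with polynomial bounds after a small random perturbation of any instance. The nonseparable penalty of the design problem costs only constant factors in the convergence analysis. For random blocks,~\eqref{eq:main} gives the exact order of the smoothed number of passes per digit of accuracy when $\sigma$ is small.

Two questions remain open. The exponents in Theorem~\ref{thm:cyclic} are far from the lower bound, and we do not know whether cyclic or permuted sweeps attain~\eqref{eq:main}. Also, the lower bound requires $\sigma\le c\kappa^{-1}(\log m)^{-3/2}$. For larger perturbations, and in particular for purely Gaussian regressors in high dimension, the true rate may be much better.

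\end{document}
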